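\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\title{The Price of Recursion for Some-Pairs Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\rrec}{r_{\mathrm{rec}}}
\newcommand{\ropt}{r_{\mathrm{opt}}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\begin{document}
\maketitle

\begin{abstract}
Ullman and Ullman proposed solving a some-pairs problem in MapReduce by splitting its two input sets recursively, choosing the splits to suit the problem. We ask how far this method can be from optimal when every split, even or uneven, is chosen perfectly. Let each input set have $n$ members, let the reducer size be $q\le n/2$, and put $k=n/q$. For $q\ge\sqrt n$ and $r\ge2$, we show that a problem solvable with replication rate $r$ needs replication rate $\Theta(k\min\{1,r/\log k\}^2)$ under recursion in the worst case. In this range, the worst ratio of the best recursion to the optimum is therefore $\Theta(k/\log k)$. For fixed $t\ge2$ and every $q\ge2$, a problem solvable by sending each input to at most $t$ reducers needs $\Theta(\log^{t-1}\min\{q,k\})$ under recursion in the worst case. The second bound is attained by a Hamming-distance similarity join.
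\end{abstract}

\section{Introduction}
\label{intro-sect}
In \cite{UU}, Ullman and Ullman studied {\em some-pairs problems} in the MapReduce model of \cite{ADSU}. Such a problem is a bipartite graph on two sets $X$ and $Y$ of $n$ inputs each, whose $m$ edges are the outputs. A reducer holds at most $q$ inputs from each set. A {\em mapping schema} is a collection of reducers such that the two ends of every edge meet at one of them. Its {\em replication rate} is the average number of reducers that receive an input.

Three algorithms appear in \cite{UU}. Algorithm A covers all of $X\times Y$ by a grid of reducers, at rate $\lceil n/q\rceil$. Algorithm B gives each edge its own reducer, at rate $m/n$. Algorithm C divides $X$ and $Y$ in two and recurs on the four subproblems. It is meant for problems with structure, where a good division leaves some subproblems with few edges or none, and it is shown to work well on a version of the Hamming-distance-1 problem.

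That success suggests a question. If a problem has a cheap mapping schema, is there always a way to choose the divisions so that Algorithm C is cheap too? We shall determine how much can be lost.

Throughout, $q\le n/2$, $k=n/q$, and $L=\log k$, with logarithms to base 2. As in \cite{UU}, every input belongs to some edge, so all replication rates are at least 1.

\subsection{Recursive Mapping Schemas}
We call members of $X$ {\em rows} and members of $Y$ {\em columns}. A {\em block} is a set $S\times T$ with $S\subseteq X$ and $T\subseteq Y$.

\begin{definition}[Recursive schema]
A {\em split tree} is a finite binary tree of blocks with root $X\times Y$. Each interior node obtains its two children by partitioning either its rows or its columns into two arbitrary parts. Suppose every leaf that contains an edge has at most $q$ rows and at most $q$ columns. Then those leaves form a mapping schema, which we call {\em recursive}. We write $\rrec$ for the least replication rate of a recursive schema, and $\ropt$ for the least rate of any schema.
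\end{definition}

A split into several parts is a sequence of binary splits, and inputs with no edge in a block can be split off and discarded. Hence Algorithms A, B, and C, and any mixture of them, produce recursive schemas. Our lower bounds apply to all of these. Our upper bounds use uneven splits, as does Section 4.3 of \cite{UU}. Note also that intersecting every node of a split tree with a fixed block gives a split tree for that block.

A schema is {\em $t$-local} if it sends each input to at most $t$ reducers. A problem is $t$-local if it has such a schema.

\begin{example}
\label{join-ex}
Let $X$ and $Y$ be the strings of length $t$ over an alphabet of size $K$. Join two strings if they agree in some position, that is, if their Hamming distance is at most $t-1$. With $q=K^{t-1}$ the problem is $t$-local: use one reducer for each position and symbol.

Now let $t=2$, with $K$ a power of 2, and split both sets on the first bit of the first symbol. The two subproblems where the bits differ are equijoins on the second symbol, and they cost each input one copy. Recurring on the other two gives $\rrec\le1+\log K$.
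\end{example}

\subsection{The Price of Recursion}
For given $n$ and $q$, let $F(r)$ be the largest $\rrec$ among problems with $\ropt\le r$. Let $G(t)$ be the largest $\rrec$ among $t$-local problems. We prove the following.
\begin{enumerate}
\item For $q\ge\sqrt n$ and $r\ge2$, we have $F(r)=\Theta(k\min\{1,r/L\}^2)$ (Theorem~\ref{F-th}). In particular, there are problems with $\ropt=O(\log k)$ on which no recursion improves on Algorithm A by more than a constant factor.
\item For fixed $t\ge2$ and $q\ge2$, we have $G(t)=\Theta(\log^{t-1}\min\{q,k\})$, with constants depending on $t$ (Theorem~\ref{G-th}).
\item For $q\ge\sqrt n$ and $k\to\infty$, we have $G(t)=k^{o(1)}$ if and only if $t=o(\log k)$ (Corollary~\ref{threshold-corr}).
\end{enumerate}

\subsection{Recursive Schemas as Protocols}
Covering a join matrix by blocks is the approach of Okcan and Riedewald \cite{OR}. Li, Gatterbauer, and Riedewald \cite{LGR} use recursive splitting for band-joins and find it near-optimal in experiments. We know of no earlier worst-case comparison of recursive schemas with optimal ones.

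A split tree is a communication protocol in the sense of Yao \cite{Yao}, so our question resembles the comparison of protocols with covers by Aho, Ullman, and Yannakakis \cite{AUY}. However, our blocks must be small rather than monochromatic, and we pay for their rows and columns rather than for depth. Deciding whether two inputs share a reducer is a set-disjointness problem, whose communication cost is well understood \cite{KS,HW,ST}. The linear lower bound of \cite{KS} leads one to expect a large gap once $t$ is of order $\log k$, but our proofs do not use it.

The closest earlier result is due to Pinto \cite{Pinto}. If a graph is covered by $p$ bicliques with each node in at most two, then its edges can be partitioned into bicliques with each node in $O(\log p)$, and this bound is tight. That is an analog of the case $t=2$ of our second result. Its logarithm is the one in Hansel's lemma \cite{Hansel}, which says that bicliques covering a complete graph on $p$ nodes use the average node at least $\log p$ times. Section~\ref{join-sect} shows that a split tree must pay such a logarithm $t-1$ times, and that the payments multiply.

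\section{Upper Bounds on Recursive Schemas}
\label{upper-sect}
Suppose we are given a mapping schema. Let $A(x)$ and $B(y)$ be the sets of reducers that receive row $x$ and column $y$. If $(x,y)$ is an edge, these sets intersect. We shall use splits to separate out most of the pairs for which they do not.

\subsection{Algorithm D}
Give each reducer a bit string, its {\em label}. A word is {\em shared} by $(x,y)$ if it is a prefix both of a label in $A(x)$ and of a label in $B(y)$. Each subproblem is a block together with a list of words shared by all its pairs. We start with $X\times Y$ and the list holding the empty word. The method resembles the tree algorithms for multiple-access channels \cite{Cap}.

\smallskip\noindent
{\small BASIS}: If the list is empty, discard the block. Otherwise, if a stopping rule (specified later) applies, declare the block {\em open} and stop.

\smallskip\noindent
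{\small INDUCTION}: Perform one {\em round}, as follows. Remove the first word $w$ from the list. The {\em class} of an input is the set of bits $e$ such that $we$ is a prefix of one of its labels, so it is $\{0\}$, $\{1\}$, or $\{0,1\}$. Split the rows and the columns by class. In each of the resulting blocks, append $we$ to the list for each bit $e$ that belongs to both classes, and recur.

\smallskip
A pair is discarded only after all its shared words have been removed from the list. We never remove a word that is a whole label, so every edge ends in an open block.

Our usual choice is to let the labels be independent, uniformly random infinite strings, and to stop after $M$ rounds. A pair is then in an open block exactly when it has more than $M$ shared words. We finish each open block $S\times T$ with Algorithm A, which makes at most $|S|+|T|+2|S||T|/q$ copies of inputs. If each input is in at most $\Delta$ open blocks, and these blocks hold a fraction $\phi$ of all pairs, then
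\begin{equation}
\label{D-eq}
\rrec\le\Delta+k\phi .
\end{equation}
A reducer with $a$ rows and $b$ columns holds $ab\le q(a+b)/2$ pairs. So if the given schema has rate $r$, the fraction of pairs that share a reducer is at most $r/k$.

\subsection{Analysis for Arbitrary Schemas}
\begin{lemma}
\label{avg-upper}
If $\ropt\le r$, then $\rrec=O(k\min\{1,r/L\}^2)$.
\end{lemma}

\begin{proof}
Algorithm A gives $O(k)$. For the other bound, use random labels and $M=\lceil L/2\rceil$. An input passes to at most three blocks in each round, so $\Delta\le3^M\le3k^{0.8}$.

Fix a pair with $A(x)\cap B(y)=\emptyset$, and put $s=\sqrt{|A(x)||B(y)|}\ge1$. Let $N_d$ be the number of its shared words of length $d$. Then $N_d\le2^d$. Also, $N_d$ is at most the number of members of $A(x)\times B(y)$ whose two labels agree in the first $d$ bits. These agreements are pairwise independent, and their expected number is $\lambda_d=s^22^{-d}$. Hence $(\E N_d^2)^{1/2}\le\lambda_d+\sqrt{\lambda_d}$. By Minkowski's inequality, the total number $N$ of shared words satisfies
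$$(\E N^2)^{1/2}\le\sum_{2^d\le s}2^d+\sum_{2^d>s}\bigl(\lambda_d+\sqrt{\lambda_d}\bigr)\le2s+2s+3s=7s.$$
Thus the pair is in an open block with probability at most $49|A(x)||B(y)|/M^2$.

The averages of $|A(x)|$ and $|B(y)|$ sum to at most $2r$, so their product is at most $r^2$. Therefore $\E\phi\le r/k+196r^2/L^2$. For some choice of labels, (\ref{D-eq}) gives
$$\rrec\le3k^{0.8}+r+196kr^2/L^2=O(kr^2/L^2).\qedhere$$
\end{proof}

\subsection{Analysis for Local Schemas}
When the given schema is local, most rounds have a predictable outcome.

\begin{claim}
\label{count-claim}
If the given schema is $t$-local and Algorithm D always stops within $M$ rounds, then each input is in at most $6^{t-1}\sum_{j<t}\binom Mj$ open blocks.
\end{claim}

\begin{proof}
By symmetry, consider a row $x$. An open block containing $x$ is determined by its sequence of column classes. Let $y$ be a column of the block.

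The tree of prefixes of the labels of $x$ branches at most $t-1$ times, so $x$ has class $\{0,1\}$ in at most $t-1$ rounds. In any other round $x$ has a class $\{e\}$. Call such a round {\em exceptional} if the class of $y$ is not $\{e\}$. In that case, $w$ followed by the bit $1-e$ is a minimal unshared prefix of a label of $y$. These prefixes, together with any one word on the final list, are pairwise incomparable. They therefore belong to different labels of $y$, and there are at most $t-1$ exceptional rounds.

We can replay the algorithm if we know the column classes in the rounds where $x$ has class $\{0,1\}$, the positions of the exceptional rounds, and which of two classes occurred in each of the latter. There are at most $3^{t-1}\sum_{j<t}2^j\binom Mj$ possibilities.
\end{proof}

\begin{lemma}
\label{local-upper}
Let $t\ge2$. Every $t$-local problem has $\rrec\le(250(1+L/t))^{t-1}$. For fixed $t$ and $q\ge2$, it also has $\rrec=O(\log^{t-1}q)$.
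\end{lemma}

\begin{proof}
For the first bound, use random labels and $M=3\lceil2t+L\rceil$. Fix a pair with $A(x)\cap B(y)=\emptyset$, and reveal label bits only as the algorithm reads them. In each round, at least two of the pair's labels begin with $w$. Whatever happened before, with probability at least $1/2$ their next bits are not all equal. This event can happen fewer than $2t$ times, since the pair has at most $2t$ labels. So the pair survives $M$ rounds with probability at most
$$\Pr[\mathrm{Bin}(M,1/2)<2t]\le2^{2t}(3/4)^M\le1/k.$$
Thus $\E\phi\le(t+1)/k$. By Claim~\ref{count-claim}, $\Delta\le(6eM/(t-1))^{t-1}\le(245(1+L/t))^{t-1}$. Now apply (\ref{D-eq}) and $t+1\le5^{t-1}$.

For the second bound, we choose short labels. Say that two reducers {\em conflict} if both belong to $A(x)\cup B(y)$ for some pair $(x,y)$ that shares a reducer. Each reducer occurs in at most $2tq^2$ such unions, so it conflicts with fewer than $4t^2q^2$ others. Greedy coloring gives labels of length $\ell=\lceil2\log(2tq)\rceil$ that differ on conflicting reducers. Stop as soon as the list has a word of length $\ell$. Every word removed is a proper prefix of a label of $x$, so there are at most $t\ell$ rounds.

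In an open block, pick a listed word $w$ of length $\ell$. Each input of the block has exactly one reducer labeled $w$. Split the rows and the columns according to this reducer. For an edge, the two ends name the same reducer, since otherwise two conflicting reducers would have the same label. So the leaves that contain edges fit inside original reducers, and each input of the block is in at most one of them. Claim~\ref{count-claim} with $M=t\ell$ completes the proof.
\end{proof}

\section{A Lower Bound for Problems Without Empty Blocks}
\label{empty-sect}
Recursion saves work by discarding blocks that are {\em empty}, meaning that they contain no edge. We show that it saves little if all empty blocks are narrow, and that a problem with this property can still have a cheap schema.

\subsection{Bundling Thin Blocks}
The difficulty is that a split tree may peel off a few rows at a time, and a few rows may have few neighbors. We therefore gather such rows into bundles.

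\begin{lemma}
\label{bundle-lemma}
Let $h$ be an integer with $q\le h\le n/2$. If no $h\times h$ block is empty, then $\rrec\ge n/(40h)$.
\end{lemma}

\begin{proof}
Consider the split tree of a recursive schema. A node is {\em big} if it has at least $2h$ rows and at least $2h$ columns. The root is big, and no leaf is big. A child of a big node that is not itself big is {\em row-thin} or {\em column-thin}, according to the kind of split that made it. The thin nodes partition $X\times Y$. Let the two kinds hold $a_R$ and $a_C$ pairs, so $a_R+a_C=n^2$.

Working down from the root, we give each big node $S\times T$ a set $P$ of fewer than $h$ {\em pending} rows. The pairs in $P\times T$ lie in row-thin nodes that have already been passed. At the root, $P=\emptyset$.
\begin{enumerate}
\item At a column split, each big child inherits $P$. For each thin child $S\times T'$, we declare the pairs in $P\times T'$ {\em wasted}. They number at most $h|T'|\le|S||T'|/2$.
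\item At a row split, add the rows of any thin children to $P$. If now $|P|\ge h$, declare $P\times T$ a {\em bundle}, and let any big children start with no pending rows. Otherwise some child is big, because $|S|\ge2h$. One big child inherits $P$, and the other, if there is one, starts with no pending rows.
\end{enumerate}
Every pair in a row-thin node is either wasted or placed in exactly one bundle. So the bundles hold at least $a_R-a_C/2$ pairs.

A bundle $P\times T$ has $h\le|P|<5h$ and $|T|\ge2h$. Fewer than $h$ of its columns have no neighbor in $P$. Hence at least $|T|/2\ge|P||T|/(10h)$ columns $y$ have an edge in the bundle. The reducer holding that edge lies at or below a row-thin node, and all of that node's pairs in column $y$ belong to this bundle. Different bundles therefore send $y$ to different reducers.

It follows that the schema makes at least $(a_R-a_C/2)/(10h)$ copies of columns. By symmetry, it makes at least $(a_C-a_R/2)/(10h)$ copies of rows. The sum is $n^2/(20h)$, and there are $2n$ inputs.
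\end{proof}

\subsection{The Lower Bound on Replication Rate}
Random unions of bicliques are known to avoid large empty blocks; see Dutta and Radhakrishnan \cite{DR}. We need the following simple version.

\begin{claim}
\label{random-claim}
If $\sqrt n\le q\le h\le n$ and $t>2\log(en/h)$, then some $t$-local problem has no empty $h\times h$ block.
\end{claim}

\begin{proof}
Divide $n$ positions into $\lceil n/q\rceil\le h$ groups of size at most $q$. Place $X$ and $Y$ in these positions by independent random bijections, and make each group a reducer. Do so $t$ times independently, and let the edges be all pairs that share a reducer.

Fix $S$ and $T$ of size $h$. One trial gives them no edge only if some union of groups contains $S$ and avoids $T$. For a union with $\alpha n$ positions, the probability of this event is at most $(\alpha(1-\alpha))^h\le4^{-h}$. There are at most $2^h$ unions. So the expected number of empty $h\times h$ blocks is at most $(en/h)^{2h}2^{-ht}<1$.
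\end{proof}

\begin{theorem}
\label{F-th}
For $\sqrt n\le q\le n/2$ and $r\ge2$,
$$F(r)=\Theta\Bigl(k\,\min\Bigl\{1,\frac r{\log k}\Bigr\}^2\Bigr).$$
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{avg-upper}. Put $t=\lfloor2\log(ek)\rfloor+1\le6L$ and $\theta=\min\{1,(r-1)/t\}$. Since $\theta\ge\min\{1,r/(12L)\}$, it suffices to show $F(r)=\Omega(\theta^2k)$. Let $n'=\lfloor\theta n\rfloor$.

If $n'<2q$, then $\theta^2k<3$, and a perfect matching shows that $F(r)\ge1$. Otherwise, use Claim~\ref{random-claim} with $h=q$ on $n'$ inputs from each side, and join the remaining inputs by a perfect matching. Then $\ropt\le\theta t+1\le r$. Restricting a split tree to the first part and applying Lemma~\ref{bundle-lemma} gives
$$\rrec\ge\frac{n'}n\cdot\frac{n'}{40q}=\Omega(\theta^2k).\qedhere$$
\end{proof}

\begin{corollary}
For $\sqrt n\le q\le n/2$, the largest value of $\rrec/\ropt$ is $\Theta(k/\log k)$.
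\end{corollary}

\begin{proof}
The upper bound follows from Lemma~\ref{avg-upper} and $\min\{1,r/L\}^2\le r/L$. For the lower bound, take $r=\max\{2,L\}$ in Theorem~\ref{F-th}.
\end{proof}

\begin{corollary}
\label{threshold-corr}
For $\sqrt n\le q\le n/2$ and $t\ge2$,
$$\Omega\bigl(\min\{k,2^{t/2}\}\bigr)\le G(t)\le(250(1+L/t))^{t-1}.$$
Hence, as $k\to\infty$ in this range, $G(t)=k^{o(1)}$ if and only if $t=o(\log k)$.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{local-upper}. Let $h=\max\{q,\lfloor en2^{-t/2}\rfloor+1\}$. If $h>n/2$, then $t=O(1)$ and the lower bound is trivial. Otherwise combine Claim~\ref{random-claim} with Lemma~\ref{bundle-lemma}.
\end{proof}

\section{A Lower Bound for Similarity Joins}
\label{join-sect}
For fixed $t$, the last corollary gives only a constant lower bound. We now find the true order, using Example~\ref{join-ex} with $c\ge1$ copies of each string. Thus $X=Y=[K]^t\times[c]$, and $(x,y)$ is an edge if $x_i=y_i$ for some $i\in[t]$. Fix any $q\le n/2$ and any recursive schema for this problem. Let $R$ be its replication rate.

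The plan is to start with pairs that agree in all $t$ positions and to release one position at a time. Each release happens at a deeper level of the tree, and it multiplies a certain lower bound on $R$ by $\Omega(L)$.

\subsection{Cuts and Their Weights}
For nonempty $I\subseteq[t]$, let $P_I$ be the uniform distribution on pairs with $x_I=y_I$. Under $P_I$, each of $x$ and $y$ is uniform. For a node $v=S\times T$ and $u\in[K]^I$, define
$$\sigma_I(v,u)=\Pr[x\in S\mid x_I=u],\qquad\tau_I(v,u)=\Pr[y\in T\mid y_I=u],\qquad\rho_I=\sigma_I\tau_I.$$
When a pair with $x_I=y_I$ is understood, we omit the argument $u=x_I$. We write $\E_u$ for the average over all $u$, and $I-i$ for $I\setminus\{i\}$.

An input of $v$ is {\em active} if it has an edge in $v$. Let $s(v)$ be the number of active rows of $v$, divided by $n$. An active input of $v$ is sent to a reducer at or below $v$. Moreover, if $\rho_I(v,u)>0$, then all rows and columns of $v$ whose positions $I$ spell $u$ are active. So every antichain $C$ of nodes satisfies
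\begin{equation}
\label{anti-eq}
\sum_{v\in C}s(v)\le2R,\qquad\E_u\sum_{v\in C:\ \rho_I(v,u)>0}\bigl(\sigma_I(v,u)+\tau_I(v,u)\bigr)\le2R.
\end{equation}

Let $1\le D\le L$, and call $v$ {\em heavy} if $s(v)>2^{-D}$. The root is heavy, no leaf is heavy, and $s$ never increases down the tree. The {\em cut} $C_D$ consists of the nodes that are not heavy but have a heavy parent. It partitions $X\times Y$, and we write $v_D$ for its member containing $(x,y)$. Define the {\em weight}
$$W_I(D)=\E_{P_I}\min\bigl\{\rho_I(v_D)^{-1/2},\,2^{7D}\bigr\}=\E_u\sum_{v\in C_D}f_D(\rho_I(v,u)),$$
where $f_D(z)=\min\{\sqrt z,2^{7D}z\}$. The first expression is at least 1. The second is at most $R$, by (\ref{anti-eq}) and $\sqrt{\sigma\tau}\le(\sigma+\tau)/2$. Thus
\begin{equation}
\label{weight-eq}
1\le W_I(D)\le R.
\end{equation}

\subsection{Densities at a Cut}
We need to know that, for most pairs, the densities at a cut are not too small, and that one of them is not too large.

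\begin{claim}
\label{notsmall-claim}
Let $\emptyset\ne J\subseteq I$ and $0<\delta<1$. Under $P_I$, the probability that $\min\{\sigma_J(v_D),\tau_J(v_D)\}<\delta^2$ is at most $6R2^D\delta$.
\end{claim}

\begin{proof}
By (\ref{anti-eq}), at most $2R2^D$ heavy nodes have no heavy child. So the heavy nodes are covered by that many paths from the root. Fix one path and a value $u$ of $x_J$. The nodes on the path with $\sigma_J(v,u)<\delta$ are all contained in the highest of them, and given $x_J=u$, the row $x$ lies in that node with probability less than $\delta$. The same holds for $\tau_J$. Hence the parent of $v_D$ has $\min\{\sigma_J,\tau_J\}<\delta$ with probability at most $4R2^D\delta$.

Suppose instead that both densities are at least $\delta$ at the parent. A split changes only one of them. So if one is below $\delta^2$ at $v_D$, it is positive and less than $\delta$ times the other. Given $x_J=u$, the pair lies in a node $v$ with probability at most $\min\{\sigma_J(v,u),\tau_J(v,u)\}$. Summing over $v\in C_D$ and using (\ref{anti-eq}), we see that this case has probability at most $2R\delta$.
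\end{proof}

The next claim finds a direction in which a small set of rows is sparse, a step familiar from Raz and McKenzie \cite{RM}. We use the Loomis--Whitney inequality \cite{LW}: for $j\ge2$, if all $j$ projections of $U\subseteq[K]^j$ that omit one coordinate have density at most $\beta$, then $U$ has density at most $\beta^{j/(j-1)}$.

\begin{claim}
\label{notlarge-claim}
Let $|I|\ge2$ and $\eta=2^{-D/(2t)}$. Under $P_I$, the probability that $\sigma_{I-i}(v_D)\ge\eta$ for all $i\in I$ is at most $2R\eta$.
\end{claim}

\begin{proof}
Put $j=|I|$. For $v\in C_D$, let $U_v$ be the set of $u\in[K]^I$ such that $\sigma_{I-i}(v,u_{I-i})\ge\eta$ and $\tau_{I-i}(v,u_{I-i})>0$ for all $i\in I$. Counting active rows shows that each projection of $U_v$ has density at most $s(v)/\eta$. Since $s(v)\le2^{-D}$ and $\eta^{-j}\le2^{D/2}$, the density of $U_v$ is at most
$$s(v)\bigl(s(v)/\eta^j\bigr)^{1/(j-1)}\le s(v)\eta.$$
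The event in question implies $x_I\in U_{v_D}$. Sum over $v\in C_D$ and apply (\ref{anti-eq}).
\end{proof}

\subsection{Releasing One Position}
The following lemma is a weighted form of Hansel's lemma for the part of the tree between two cuts.

\begin{lemma}
\label{release-lemma}
Let $|I|\ge2$ and $D'=100tD\le L$, and suppose $2^D\ge\max\{R,40t\}$. Then for some $i\in I$,
$$W_{I-i}(D')\ge\frac D{3t}\,W_I(D).$$
\end{lemma}

\begin{proof}
Give each pair the mass $\omega(x,y)=P_I(x,y)\min\{\rho_I(v_D)^{-1/2},2^{7D}\}$. The total mass is $W_I(D)$.

\smallskip\noindent
{\em Choosing the position.} Call a pair with $x_I=y_I$ {\em good for $i$} if
\begin{enumerate}
\item[(a)] $\sigma_I$, $\tau_I$, $\sigma_{I-i}$, and $\tau_{I-i}$ are all at least $2^{-20D}$ at $v_D$;
\item[(b)] $\sigma_{I-i}$ and $\tau_{I-i}$ are both at least $2^{-6D'}$ at $v_{D'}$;
\item[(c)] $\sigma_{I-i}<2^{-50D}$ at $v_{D'}$.
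\end{enumerate}
Apply Claim~\ref{notsmall-claim} at $D$ with $\delta=2^{-10D}$ and at $D'$ with $\delta=2^{-3D'}$. Apply Claim~\ref{notlarge-claim} at $D'$. Since $\omega\le2^{7D}P_I$, the pairs that are good for no $i$ have mass at most
$$2^{7D}\bigl(6(t+1)2^{-8D}+6t\,2^{-D'}+2\cdot2^{-49D}\bigr)\le(12t+8)2^{-D}\le\tfrac12.$$
By (\ref{weight-eq}), there is an $i$ whose good pairs have mass $\Gamma\ge W_I(D)/(2t)$. Fix this $i$, and put $J=I-i$.

\smallskip\noindent
{\em A potential function.} Fix a node $b\in C_D$ and a value $u\in[K]^J$. For nodes $v$ at or below $b$, write $\sigma(v)$, $\tau(v)$, and $\rho(v)$ for the quantities with subscript $J$ at $u$. For each symbol $a$ in position $i$, write $\sigma_a(v)$ and $\tau_a(v)$ for those with subscript $I$ at $(u,a)$. Then $\sigma=\E_a\sigma_a$ and $\tau=\E_a\tau_a$.

From now on, ``good pair'' means a pair that is good for $i$ and has $x_J=u$. Let $\mu_a(v)$ be $K^{|I|}$ times the mass of the good pairs in $v$ with $x_i=a$. Terms with $\mu_a=0$ are omitted from all sums below. Put $\kappa_a=\sqrt{\tau_a(b)/\sigma_a(b)}$. By the definition of $\omega$,
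\begin{equation}
\label{cap-eq}
\mu_a(v)\le\frac{\sigma_a(v)\tau_a(v)}{\sqrt{\sigma_a(b)\tau_a(b)}}\le\min\{\kappa_a\sigma_a(v),\ \tau_a(v)/\kappa_a\}.
\end{equation}
In particular, $\mu_a\le\sqrt{\sigma_a\tau_a}$, and so $\E_a\mu_a(v)\le\sqrt{\rho(v)}$ by Cauchy--Schwarz. Define
$$\lambda_a(v)=\min\{\kappa_a\sigma(v),\ \tau(v)/\kappa_a\}.$$
For a good pair with $x_i=a$, condition (a) gives $2^{-10D}\le\kappa_a\le2^{10D}$ and $\lambda_a(b)\ge2^{-30D}$. Condition (c) then gives $\lambda_a(v_{D'})\le2^{-40D}$.

Write $f=f_{D'}$. For each node $v$ at or below $b$ and strictly above $C_{D'}$, with children $v_0$ and $v_1$, define its {\em loss} and {\em gain} by
$$\ell(v)=\sum_{e=0,1}\E_a\,\mu_a(v_e)\ln\frac{\lambda_a(v)}{\lambda_a(v_e)},\qquad g(v)=f(\rho(v_0))+f(\rho(v_1))-f(\rho(v)).$$
Since $f$ is concave, $f(0)=0$, and $\rho(v)=\rho(v_0)+\rho(v_1)$, we have $g(v)\ge0$. Both quantities telescope, the loss along the path of each good pair. Thus
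\begin{equation}
\label{tele-eq}
\sum_v\ell(v)\ge(10D\ln2)\,\E_a\mu_a(b),\qquad\sum_vg(v)\le\sum_{v\in C_{D'},\ v\subseteq b}f(\rho(v)).
\end{equation}

\smallskip\noindent
{\em Comparing loss with gain.} We show that $\ell(v)\le7.5\,g(v)$. If $v$ has no good pair, then $\ell(v)=0$. Otherwise, (b) implies that $\rho=\rho(v)\ge2^{-12D'}$. Note that $f(z)=\sqrt z$ for $z\ge2^{-14D'}$.

Assume $v$ splits its rows. A column split is handled by exchanging $\sigma$ with $\tau$ and $\kappa_a$ with $1/\kappa_a$. Name the children so that $p=\sigma(v_0)/\sigma(v)\le1/2$. Concavity gives $f(p\rho)\ge p\sqrt\rho$. Therefore
$$g(v)=f(p\rho)-\bigl(1-\sqrt{1-p}\bigr)\sqrt\rho\ \ge\ f(p\rho)-0.6\,p\sqrt\rho\ \ge\ 0.4\,f(p\rho).$$

For the child $v_1$, we have $\lambda_a(v)/\lambda_a(v_1)\le1/(1-p)$, whose natural logarithm is at most $2p$. So $v_1$ contributes at most $2p\sqrt\rho\le2f(p\rho)$ to the loss.

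The child $v_0$ contributes nothing unless it has a good pair. If it has one, then $p\rho\ge2^{-12D'}$ by (b). Moreover, $\lambda_a(v)/\lambda_a(v_0)\le\max\{1,z_a\}$, where $z_a=\tau(v)/(\kappa_a^2\sigma(v_0))$. Using $\ln\max\{1,z\}\le\sqrt z$ and (\ref{cap-eq}), we bound its contribution by
$$\E_a\,\kappa_a\sigma_a(v_0)\sqrt{z_a}\le\sqrt{\sigma(v_0)\tau(v)}=\sqrt{p\rho}=f(p\rho).$$
Altogether, $\ell(v)\le3f(p\rho)\le7.5\,g(v)$.

\smallskip
Now combine this inequality with (\ref{tele-eq}), sum over $b\in C_D$, and average over $u$. The result is $(10D\ln2)\,\Gamma\le7.5\,W_J(D')$. Hence $W_J(D')\ge0.9\,D\Gamma\ge DW_I(D)/(3t)$.
\end{proof}

\subsection{The Lower Bound for Local Problems}
\begin{lemma}
\label{join-lemma}
For each $t\ge2$ there is a constant $\gamma_t>0$ such that, for all $K$, $c$, and $q\le n/2$, the similarity join of this section has $\rrec\ge\gamma_t\log^{t-1}(n/q)$.
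\end{lemma}

\begin{proof}
Let $D_j=L/(100t)^{t-j}$ for $1\le j\le t$. If $2^{D_1}<40t$, then $L$ is bounded in terms of $t$, and $R\ge1$ suffices. If $R>2^{D_1}$, then $R$ is exponential in $L$, and we are again done.

Otherwise, start with $I=[t]$ and apply Lemma~\ref{release-lemma} at $D_1,\dots,D_{t-1}$ in turn. One position $i$ remains, and (\ref{weight-eq}) gives
$$R\ge W_{\{i\}}(D_t)\ge\Bigl(\frac{D_1}{3t}\Bigr)^{t-1}W_{[t]}(D_1)\ge\Bigl(\frac L{3t(100t)^{t-1}}\Bigr)^{t-1}.\qedhere$$
\end{proof}

Together with Section~\ref{upper-sect}, this lemma settles the case of fixed $t$ for every reducer size.

\begin{theorem}
\label{G-th}
For fixed $t\ge2$ and all $2\le q\le n/2$,
$$G(t)=\Theta\bigl(\log^{t-1}\min\{q,\ n/q\}\bigr).$$
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{local-upper}. For the lower bound, let $K=\lfloor\min\{q,k\}^{1/(t-1)}\rfloor$. We may assume $K\ge4$, since otherwise $G(t)\ge1$ suffices. Let $c=\lfloor q/K^{t-1}\rfloor\ge1$.

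The join with these parameters is $t$-local, and it has $n_0=cK^t$ inputs on each side, where $Kq/2\le n_0\le Kq\le n$. Take $\lfloor n/n_0\rfloor$ disjoint copies of it, which use at least half the inputs, and join the remaining inputs by a perfect matching. Restrict a split tree to each copy. Lemma~\ref{join-lemma} gives
$$\rrec\ge\tfrac12\gamma_t\log^{t-1}(K/2)=\Omega\bigl(\log^{t-1}\min\{q,k\}\bigr).\qedhere$$
\end{proof}

\section{Conclusions}
We compared the best run of the recursive algorithm of \cite{UU} with the best mapping schema for the same problem. When $q\ge\sqrt n$, the ratio can be of order $k/\log k$ and no more, and we found the worst case for every optimal rate $r\ge2$ to within a constant factor. When some schema sends each input to at most a fixed number $t$ of reducers, recursion needs only $t-1$ logarithmic factors, and a Hamming-distance join requires all of them.

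Two ranges remain open. For $t$ that grows more slowly than $\log k$, we have not determined the order of $G(t)$; the constant in Lemma~\ref{join-lemma} decays too quickly to match Lemma~\ref{local-upper}. For $q<\sqrt n$, we have not determined $F(r)$. Lemma~\ref{avg-upper} still holds there, but it cannot always be tight, because Algorithm B gives $\rrec\le m/n\le qr$.

\end{document}
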